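# A LI–YAU INEQUALITY FOR DIVERGENCE-PENALIZED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of a heat flow in $\mathbb R^d$ satisfies the Li–Yau inequality $\operatorname{div}s\ge -d/(2t)$. We ask what becomes of this inequality when the score-matching loss is penalized by $\lambda$ times the mean square of the divergence, or of its negative part. For every data distribution, we prove that the exact, unrestricted minimizer at noise level $t$ satisfies the sharp pointwise bound $\operatorname{div}s_\lambda\ge -d/(2t+\lambda d)$. For compactly supported data and an absolutely continuous prior, the generative process converges at $t=0$, and its limit has a density with sharp $L^p$ bounds.

We then identify this density for $N$ independent training points, drawn from a finite mixture of densities with disjoint compact supports in $C^1$ submanifolds. Let $N\to\infty$ and $\lambda\to0$, with $N\lambda^{k/2}$ tending to zero or to infinity for each dimension $k$ in the mixture. In the first case, the corresponding component is replaced by its Gaussian kernel estimator of variance $\lambda d$. In the second, the model generates the heat flow of the true component at time $\lambda(d-k)/2$. Both statements hold asymptotically in $L^1$, up to the error in the prior.

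*Mathematics Subject Classification.* 35B45, 35Q84, 49J40, 62G07.

*Key words and phrases.* Li–Yau inequality, Fokker–Planck equation, score matching, obstacle problem, memorization.

## 1. Introduction

Score-based diffusion models [17] produce samples by running a noising process backward in time. The backward drift is fitted to the training set through a least-squares problem called *score matching*. If this problem is solved exactly, the model can only return its training points [3, 15]. Some regularization is therefore necessary, and one would like to know what a given regularization makes the model generate.

Liu and Zuazua [13] relate the collapse onto the data to the *Li–Yau inequality* [10]. The divergence of the score is at least $-d/(2t)$, which limits the compression of volume at positive times but allows infinite compression at $t=0$. They suggest adding the mean square of the divergence to the loss. The effect of this term, and of a variant involving only the negative part, is left open there.

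A mean-square penalty seems too weak for this purpose. It is weighted by the noised data density, which at small times is exponentially small away from the training points. New samples must lie in that region, and the stability theory requires a bound throughout it. This leads to our question:

*Does the minimizer of the penalized loss satisfy a Li–Yau inequality of its own?*

It does, for both penalties and every data distribution: the classical inequality holds with $t$ replaced by $t+\lambda d/2$. For compactly supported data and an absolutely continuous prior, this allows us to run the model down to $t=0$.

The shift suggests that the penalty acts like stopping at time $\lambda d/2$. For independent samples from separated, compactly supported densities on submanifolds, we show that this is asymptotically correct where the training points are much farther apart than $\sqrt\lambda$. Where they are much closer together, the stopping time becomes $\lambda/2$ times the *codimension* of the data. The loss itself contains no information about this codimension.

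### 1.1. Organization

Section 2 defines the model. Section 3 states the results and compares them with earlier work, and Section 4 draws consequences for imitation and generation. The proofs are in Section 5. Section 6 lists some remaining questions.

## 2. Preliminaries on the penalized model and main results

### 2.1. Overview of the model

Let $G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, with $G_0=\delta_0$. Given a probability measure $u_0$, set $u(t)=G_t*u_0$ and $s=\nabla\log u$. Let $\bar y(x,t)$ and $\operatorname{Cov}(x,t)$ be the mean and covariance of the probability measure $G_t(x-y)\,du_0(y)/u(x,t)$. Then

$$s=\frac{\bar y-x}{2t},\qquad \nabla s=-\frac{I}{2t}+\frac{\operatorname{Cov}}{4t^2}.\tag{2.1}$$

Taking the trace gives the Li–Yau inequality.

At a fixed time $t>0$, we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(u(x,t)\,dx)$. The norms $\|\cdot\|_{L^p}$ refer to Lebesgue measure. Let $\mathcal V_t$ be the Hilbert space of vector fields $b$ with $\|b\|^2+\|\operatorname{div}b\|^2<\infty$, where the divergence is distributional. On $\mathcal V_t$, consider

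$$J_t(b)=\|b-s\|^2+\lambda\|P(\operatorname{div}b)\|^2,\qquad\lambda>0.\tag{2.2}$$

The *full penalty* is $P(q)=q$, and the *one-sided penalty* is $P(q)=\min(q,0)$. **All results below hold for both choices.** We denote the minimizer by $s_\lambda(\cdot,t)$.

For empirical data and the full penalty, the denoising identity [18] shows that (2.2) is the time integrand of the loss [13, (4.6)], up to a term independent of $b$. That loss does not couple different times. Minimizing each $J_t$ amounts to minimizing the loss over $[t_0,T]$ for every $t_0>0$. We use this formulation because the integral down to zero can be infinite for every field.

Fix a horizon $T>0$, a viscosity $\epsilon\ge0$ and a prior $v_T$. The generative process is

$$X_t=X_T+(1+\epsilon)\int_t^T s_\lambda(X_\tau,\tau)\,d\tau+\sqrt{2\epsilon}\,W_{T-t},\qquad X_T\sim v_T,\tag{2.3}$$

where $W$ is an independent Brownian motion. Its law $v(t)$ solves the backward Fokker–Planck equation

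$$\partial_tv+\epsilon\Delta v-(1+\epsilon)\operatorname{div}(s_\lambda v)=0.\tag{2.4}$$

### 2.2. Novelty of this work

- *A pointwise bound from an averaged penalty.* We prove a sharp Li–Yau inequality for $s_\lambda$ for arbitrary data, and determine the equality case.
- *Generation without early stopping.* For compactly supported data and an absolutely continuous prior, we show that trajectories converge and that $L^p$ stability extends to $t=0$.
- *Identification of the output.* For samples from separated components on submanifolds, we determine the asymptotic output on both sides of the threshold $\lambda\asymp N^{-2/k}$, up to the error in the prior.

## 3. Stability and the generated law

### 3.1. The shifted Li–Yau inequality

**Theorem 3.1** (Li–Yau inequality for the penalized score). *Let $u_0$ be any probability measure on $\mathbb R^d$, and let $\lambda,t>0$. Then $J_t$ has a unique minimizer in $\mathcal V_t$. It is continuous in $x$ and satisfies*

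$$\operatorname{div}s_\lambda(x,t)\ \ge\ -\frac{d}{2t+\lambda d}\qquad\text{for a.e. }x.\tag{3.1}$$

*If $u_0=\delta_y$, then $s_\lambda=(y-x)/(2t+\lambda d)$ and equality holds. Otherwise, the inequality is strict almost everywhere.*

**Remark 3.2** (Mechanism). The minimizer has the form $s_\lambda=\nabla h+hs$. For the full penalty, the scalar $h$ solves

$$h-\lambda\operatorname{div}(\nabla h+hs)=1.$$

For the one-sided penalty, it solves the associated obstacle problem with $h\le1$. The classical Li–Yau inequality says exactly that the constant $2t/(2t+\lambda d)$ is a subsolution.

### 3.2. $L^p$ stability up to the final time

**Theorem 3.3** (Well-posedness at $t=0$). *Let $u_0$ have compact support, let $\lambda>0$ and $\epsilon\ge0$, and let $v_T$ be a probability density.*

(i) *Equation (2.3) has a pathwise unique solution on $(0,T]$, and $X_0=\lim_{t\to0^+}X_t$ exists almost surely.*

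(ii) *For every $t\in[0,T]$, the law $v(t)$ has a density, and for $1\le p\le\infty$,*

$$\|v(t)\|_{L^p}\le\Big(\frac{2T+\lambda d}{2t+\lambda d}\Big)^{\frac{d(1+\epsilon)}2\left(1-\frac1p\right)}\|v_T\|_{L^p}.\tag{3.2}$$

(iii) *For every $t\in(0,T]$,*

$$\|v(t)-u(t)\|_{L^1}\le\|v_T-u(T)\|_{L^1}+C_d(1+\epsilon)\sqrt{\lambda/t}.\tag{3.3}$$

**Remark 3.4** (Sharpness). For $u_0=\delta_0$, the process multiplies $X_T$ by $\big(\frac{2t+\lambda d}{2T+\lambda d}\big)^{(1+\epsilon)/2}$ and adds an independent Gaussian vector. Gaussian priors of increasing variance show that the constant in (3.2) is optimal for every $p$ and $\epsilon$.

**Remark 3.5** (No exact copies). By (ii), a finite training set is hit with probability zero. For $\epsilon=0$ and $v_T=G_{T+\lambda d/2}$, we obtain $v(0)\le(2\pi\lambda d)^{-d/2}$, whatever the training set. A single training point attains this bound.

### 3.3. The generated law

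**Assumption A.** The probability measure $\mu$ is a finite sum of nonzero measures $\mu_j$ with pairwise disjoint compact supports. Each $\operatorname{supp}\mu_j$ lies in an embedded $C^1$ submanifold $M_j$ of dimension $k_j\in\{0,\dots,d\}$, and $\mu_j$ has a density $\rho_j$ with respect to Hausdorff measure $\mathcal H^{k_j}$ on $M_j$.

The densities need not be continuous, bounded, or bounded away from zero. Let $y_1,\dots,y_N$ be independent samples from $\mu$. We train on $u_0=\frac1N\sum_i\delta_{y_i}$, and write $\mu_j^N$ for the restriction of $u_0$ to $\operatorname{supp}\mu_j$.

Given a sequence $\lambda=\lambda_N$, call component $j$ *sparse* if $N\lambda^{k_j/2}\to0$, and *dense* if $N\lambda^{k_j/2}\to\infty$.

**Theorem 3.6** (Stopping time and codimension). *Let Assumption A hold. Fix $T>0$, $\epsilon\ge0$ and a probability density $v_T$. Suppose that $\lambda_N\to0$ and that every component is sparse or dense. Then*

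$$\limsup_{N\to\infty}\,\mathbb E\,\Big\|v(0)-\sum_{j\ \mathrm{sparse}}G_{\lambda d/2}*\mu_j^N-\sum_{j\ \mathrm{dense}}G_{\lambda(d-k_j)/2}*\mu_j\Big\|_{L^1}\le\|v_T-G_T*\mu\|_{L^1}.\tag{3.4}$$

*For the sample-dependent prior $v_T=u(T)$, the left-hand side is zero.*

**Remark 3.7** (Gaussian prior). If $v_T=G_T$ and $\operatorname{supp}\mu\subset\overline B_R$, the right-hand side of (3.4) is at most $R/\sqrt{\pi T}$.

### 3.4. Related work and our contribution

#### 3.4.1. State of the art

Derivative penalties in score matching go back to Kingma and LeCun [9]. Regularized losses for image models are studied numerically in [14]. Liu and Zuazua [13] prove the case $\lambda=0$, $t>0$ of (3.2), together with concentration on the data. Alieva, Iyer, Novikov and Ryzhik [1] use the Li–Yau inequality to prove support recovery under a pointwise bound on the relative score error.

The closest analysis of an exactly minimized, regularized loss known to us is that of Baptista, Dasgupta, Kovachki, Oberai and Stuart [3]. They consider, among other methods, a Tikhonov penalty $\gamma(t)|b|^2$, whose minimizer is $s/(1+\gamma(t))$. Other works smooth the empirical score directly [16, 19], or obtain statistical rates by constraining its derivatives [4]. The relation between the empirical score and kernel estimators is examined in [11].

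#### 3.4.2. Comparison and novelty

In (2.2), no pointwise constraint is imposed and there is no closed formula for the minimizer. To our knowledge, neither the bound (3.1) nor the law (3.4) was previously known. A Tikhonov penalty damps the score by a prescribed function of time. The damping produced by (2.2) depends on position and on the data, so that one value of $\lambda$ gives different stopping times on different components. Unlike [4], we do not obtain statistical rates.

Several ingredients are borrowed. The fact that $-2t\operatorname{div}s$ detects codimension underlies the dimension estimator of [7]. Our truncation arguments are those of the theory of variational inequalities [8]. The gradient bound in Lemma 5.1 rests on Hamilton's estimate [6], in the semigroup form of [2].

## 4. Consequences for imitation and generation

Take $v_T=u(T)$ in this section.

### 4.1. The threshold

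On a sparse component, a generated point lies within $O(\sqrt\lambda)$ of a training point, in probability. A fresh sample $y$ from that component does not, since $N\mu(B(y,K\sqrt\lambda))\to0$ almost surely for each fixed $K$. The model therefore still memorizes, although it makes no exact copies.

On a dense component, the limiting output no longer depends on the training sample. It is the true component, blurred with variance $\lambda(d-k_j)$ in each direction. Both behaviors can occur in one model, in which case the components of higher dimension are the ones memorized.

### 4.2. Data with a density

Let $\mu$ be any compactly supported density on $\mathbb R^d$, and let $\lambda\to0$. By Theorem 3.6, $\mathbb E\|v(0)-\mu\|_{L^1}\to0$ if $N\lambda^{d/2}\to\infty$. This is Devroye's consistency condition [5] for kernel estimators of bandwidth $\sqrt\lambda$.

If $N\lambda^{d/2}\to0$, the output concentrates on sets of vanishing volume, and the error tends to its largest possible value, $2$.

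### 4.3. The two penalties

In the regimes of Theorem 3.6, the full and one-sided penalties generate asymptotically the same law. This answers, to leading order and for exact minimizers, the comparison proposed in [13, Section 6.2].

## 5. Proofs of main results

We write $b=s_\lambda$ once existence is established. For $n\ge0$, set

$$\theta_n=\frac{2t}{2t+\lambda n},\qquad q_n=-\frac{n}{2t+\lambda n}=\frac{\theta_n-1}{\lambda}=-\frac{n\theta_n}{2t}.$$

Two elementary facts are used throughout. First, $\partial^\alpha u/u$ is $t^{-|\alpha|/2}$ times a conditional expectation of a polynomial in a standard Gaussian vector. The Jensen and Hölder inequalities therefore give, uniformly in $u_0$,

$$\|\partial^\alpha\log u\|_{L^p(u\,dx)}\le C_{d,\alpha,p}\,t^{-|\alpha|/2},\qquad|\alpha|\ge1,\quad p<\infty.\tag{5.1}$$

In particular, $s\in\mathcal V_t$.

Second, put $\mathcal Df=\nabla f+fs=\nabla(fu)/u$. If $f\in H^1_{\rm loc}$ and $\|f\|+\|\mathcal Df\|<\infty$, then

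$$\langle\mathcal Df,\xi\rangle=-\langle f,\operatorname{div}\xi\rangle\qquad\text{for all }\xi\in\mathcal V_t.\tag{5.2}$$

To see this, test $\operatorname{div}\xi$ against $fu$ times a cutoff at radius $r$. The error is at most $C\|f\|\|\xi\|/r$.

### 5.1. Proof of Theorem 3.1

**Step 1** (Existence and optimality system). For $\kappa\in[0,1]$, let $P_\kappa(q)=\min(q,0)+\kappa q_+$ and

$$J^\kappa(b)=\|b-s\|^2+\lambda\langle P_\kappa(\operatorname{div}b),\operatorname{div}b\rangle.$$

Our two losses are $J^1$ and $J^0$. Each $J^\kappa$ is continuous, differentiable and strictly convex on $\mathcal V_t$. Testing the Euler–Lagrange equation with smooth compactly supported fields shows that a minimizer satisfies

$$h:=1+\lambda P_\kappa(\operatorname{div}b)\in H^1_{\rm loc},\qquad b=\mathcal Dh.\tag{5.3}$$

Conversely, (5.3) implies minimality, by (5.2) and convexity.

For $\kappa>0$, the functional is coercive and has a minimizer $b_\kappa$. Apply (5.2) with $\xi=b_\kappa-s=\mathcal D(h-1)$ and $f=(h-1)_+=\lambda\kappa(\operatorname{div}b_\kappa)_+$. This gives $\langle f,\operatorname{div}b_\kappa-\operatorname{div}s\rangle\le0$, and hence

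$$\|(\operatorname{div}b_\kappa)_+\|\le\|\operatorname{div}s\|.$$

Together with $J^\kappa(b_\kappa)\le J^\kappa(0)=\|s\|^2$, this bounds $b_\kappa$ in $\mathcal V_t$. Any weak limit $b$ as $\kappa\to0$ satisfies $J^0(b)\le\liminf J^\kappa(b_\kappa)\le J^0(\xi)$ for all $\xi\in\mathcal V_t$. Thus both losses have unique minimizers.

**Step 2** (A pointwise alternative). By (5.3),

$$\operatorname{div}b=\Delta h+s\cdot\nabla h+h\operatorname{div}s,\tag{5.4}$$

so $h\in H^2_{\rm loc}$. The first and second derivatives of $h$ vanish a.e. on $\{h=1\}$. Consequently, at almost every point,

$$\operatorname{div}b=\frac{h-1}\lambda,\qquad\text{or}\qquad h=1\ \text{ and }\ \operatorname{div}b=\operatorname{div}s\ge0.\tag{5.5}$$

For the full penalty, the first alternative always holds.

**Step 3** (Lower bound). For $n\ge0$, the field $\xi_n=b-\theta_ns=\mathcal D(h-\theta_n)$ satisfies

$$\operatorname{div}\xi_n=(\operatorname{div}b-q_n)-\theta_n\Big(\operatorname{div}s+\frac n{2t}\Big).\tag{5.6}$$

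Take $f=\min(h-\theta_d,0)$, so that $\mathcal Df=\mathbf 1_{\{f<0\}}\xi_d$. Where $f<0$, we have $h<1$, and (5.5) gives $\operatorname{div}b-q_d=f/\lambda$. By (5.2), (5.6) and the classical Li–Yau inequality,

$$\|\mathcal Df\|^2+\frac1\lambda\|f\|^2=\theta_d\Big\langle f,\operatorname{div}s+\frac d{2t}\Big\rangle\le0.$$

Therefore

$$h\ge\theta_d,\tag{5.7}$$

and (3.1) follows from (5.5).

**Step 4** (Regularity and equality). For the full penalty, $h$ solves a linear elliptic equation with smooth coefficients and is smooth. For the one-sided penalty, $\theta_d\le h\le1$, so (5.4) and (5.5) give $h\in W^{2,p}_{\rm loc}$ for every finite $p$. In both cases, $h\in C^1$ and $b$ is continuous.

Suppose that equality holds in (3.1) on a set of positive measure. Then $h$ attains its minimum $\theta_d$ at some point. Near that point, $h<1$ and $h$ is smooth. At the point itself, (5.4) yields $q_d\ge\theta_d\operatorname{div}s$. By (2.1), the covariance vanishes there, so $u_0$ is a Dirac mass.

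Conversely, for a Dirac mass, $h=\theta_d$ and $b=\theta_ds$ solve (5.3). ∎

### 5.2. Proof of Theorem 3.3

A lower bound on the divergence does not control the speed of trajectories. The first two lemmas provide this control, and the third compares $b$ with $s$. They are proved in Section 5.4.

**Lemma 5.1** (Pointwise bounds). *If $\operatorname{supp}u_0\subset\overline B_R$ and $0<t\le R^2$, then*

$$h\le C_d\,(R^2/t)^d,\qquad|\nabla\log h|\le C_{d,R,\lambda}\,t^{-1}\sqrt{\log(eR^2/t)}.$$

**Lemma 5.2** (Flux bound). *Let $u_0$ have compact support $S$. Let $m>0$, $r\ge\max(\sqrt\lambda,\sqrt t)$ and $a=mr^{-d}e^{-3dr^2/t}$. Let $\Omega$ be an open set with $hu<a$ on $\partial\Omega$, and put $E=\{x\in\Omega:u_0(\overline B(x,r))\ge m\}$. Then*

$$\int_E|b|\,dx\le\frac{C_d\,r}{\sqrt{\lambda t}}\Big(\big|\{x\in\Omega:\operatorname{dist}(x,S)\le5\sqrt d\,r\}\big|+\frac{r^d}m\Big).$$

**Lemma 5.3** (Comparison with the score). *For every $u_0$ and $t>0$,*

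$$\|\operatorname{div}((b-s)u)\|_{L^1}\le C_d\sqrt\lambda\,t^{-3/2}.\tag{5.8}$$

*Moreover, let $n\ge0$, let $\zeta$ be bounded and Lipschitz, and put*

$$\eta=\Big\|\zeta\Big(\operatorname{div}s+\frac n{2t}\Big)\Big\|+4\|\nabla\zeta\|_{L^\infty}\|s\|.$$

*Then*

$$\|\zeta(b-\theta_ns)\|\le\sqrt\lambda\,\eta,\qquad\|\zeta(\operatorname{div}b-q_n)\|\le2\eta.\tag{5.9}$$

*Proof of Theorem 3.3.* Choose $R\ge\sqrt T$ with $\operatorname{supp}u_0\subset\overline B_R$.

**Step 1** (Positive times). By Lemma 5.1, (2.1), (5.4) and (5.5), the field $b$ has linear growth and bounded divergence, and $\Delta h$ is locally bounded. Hence $b$ is locally log-Lipschitz in $x$. These bounds are uniform for $t$ in compact subsets of $(0,T]$.

If $t_i\to t>0$, then $J_{t_i}-J_t\to0$ uniformly on fields obeying these bounds. Thus $b(t_i)$ is a minimizing sequence for $J_t$. It converges to $b(t)$ in $L^2(u\,dx)$ by strong convexity, and locally uniformly by equicontinuity. So $b$ is jointly continuous. Osgood's criterion gives a unique solution of (2.3) on $(0,T]$ for every starting point and every noise path.

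**Step 2** (Propagator estimates). For $0<t\le t'\le T$, let $\mathcal S_{t,t'}$ map the law at time $t'$ to the law at time $t$. Put

$$\Gamma=\Big(\frac{2t'+\lambda d}{2t+\lambda d}\Big)^{d(1+\epsilon)/2}.$$

Mollifying $b$ in space preserves (3.1). By Liouville's formula, the mollified flow from $t'$ to $t$ has Jacobian at least $1/\Gamma$ for each noise path. These flows converge to the original one by uniqueness. Fatou's lemma then gives

$$\int\varphi(X_t^x)\,dx\le\Gamma\int\varphi\,dx,\qquad0\le\varphi\in C_c(\mathbb R^d),\tag{5.10}$$

where $X^x_{t'}=x$. Hence $\mathcal S_{t,t'}$ is a contraction on $L^1$ and has norm at most $\Gamma$ on $L^\infty$. By interpolation, its norm on $L^p$ is at most $\Gamma^{1-1/p}$.

Let $\bar v$ be smooth on $\mathbb R^d\times[t,t']$, with Gaussian decay of all derivatives. Then

$$\|\mathcal S_{t,t'}\bar v(t')-\bar v(t)\|_{L^1}\le\int_t^{t'}\big\|\partial_\tau\bar v+\epsilon\Delta\bar v-(1+\epsilon)\operatorname{div}(b\bar v)\big\|_{L^1}\,d\tau.\tag{5.11}$$

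For smooth compactly supported drifts, this follows from Duhamel's formula. In general, mollify and cut off $b$. The right-hand side converges by dominated convergence, and the left-hand side is lower semicontinuous under weak convergence.

For $\bar v=u$, the residual in (5.11) is $(1+\epsilon)\operatorname{div}((s-b)u)$. Thus (5.8) proves (iii).

**Step 3** (Convergence at $t=0$). We have $b=h(s+\nabla\log h)$. By (2.1) and Lemma 5.1, for a suitable constant $C$,

$$x\cdot b(x,t)\le0\qquad\text{whenever }|x|\ge r(t):=C\sqrt{\log(eR^2/t)}.$$

Apply Lemma 5.2 with $\Omega=\mathbb R^d$, $m=1$ and $r=r(t)+R+\sqrt\lambda$. It gives

$$\int_{B_{r(t)}}|b(x,t)|\,dx\le Ct^{-1/2}\big(\log(eR^2/t)\big)^{(d+1)/2},$$

which is integrable on $(0,T)$.

Suppose first that $v_T$ is bounded. By Step 2, $v(t)$ is bounded uniformly in $t>0$. Hence

$$I=\int_0^T|b(X_t,t)|\,\mathbf 1_{\{|X_t|\le r(t)\}}\,dt$$

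has finite expectation. Itô's formula yields

$$\sqrt{1+|X_t|^2}\le\sqrt{1+|X_T|^2}+(1+\epsilon)I+\epsilon dT+\mathcal M_{T-t},$$

where $\mathcal M$ is a martingale with quadratic variation at most $2\epsilon T$. The trajectory is therefore almost surely bounded. Since $r(t)\to\infty$, it lies in $B_{r(t)}$ for all small $t$. Its drift is then integrable, and $X_t$ converges.

Taking a bounded positive $v_T$ shows that convergence holds almost surely for almost every starting point. This proves (i) for every density. By Fatou's lemma, (5.10) extends to $t=0$, which proves (ii). ∎

### 5.3. Proof of Theorem 3.6

The law of large numbers and Scheffé's lemma give $\mathbb E\|u(T)-G_T*\mu\|_{L^1}\to0$. By $L^1$ contraction, we may assume that $v_T=u(T)$.

Divide space by $\sqrt\lambda$ and time by $\lambda$. This preserves the model and all $L^1$ distances, and changes the penalty weight to $1$. We work in the new variables, keeping $\lambda$ for the original weight. Let $\nu_j$, $\nu_j^N$ and $\nu^N$ be the dilations of $\mu_j$, $\mu_j^N$ and $u_0$. The sets $S_j=\operatorname{supp}\nu_j$ are at mutual distance at least $2r_0/\sqrt\lambda$, for some fixed $r_0>0$.

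For $y\in S_j$, define an orthogonal projection $\Pi_y$, its rank $n_y$, and a mass $m_y$ as follows.

| Component | $\Pi_y$ | $n_y$ | $m_y$ |
|---|---|---|---|
| Sparse | $I$ | $d$ | $1/N$ |
| Dense | Projection onto the normal space of $M_j$ at $\sqrt\lambda\,y$ | $d-k_j$ | $\lambda^{k_j/2}\rho_j(\sqrt\lambda\,y)$ |

Let $\sigma_y$ be the measure $\mathcal H^{d-n_y}$ on $\ker\Pi_y$. Put $Y=y_1/\sqrt\lambda$, and note that $\Pi_Y$, $n_Y$ and $\sigma_Y$ do not depend on $N$.

**Step 1** (Local limit of the data). We claim that, for $\mu$-a.e. $y_1$ and every continuous $\varphi$ with Gaussian decay,

$$\frac1{m_Y}\int\varphi(y-Y)\,d\nu^N(y)\longrightarrow\int\varphi\,d\sigma_Y\tag{5.12}$$

in probability, conditionally on $y_1$.

For $\mu_j$-a.e. $y_1$, the value $\rho_j(y_1)$ is positive and finite, $y_1$ is a Lebesgue point, and $\sup_{r>0}r^{-k_j}\mu(B(y_1,r))<\infty$. A $C^1$ chart then gives

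$$\lambda^{-k_j/2}\int\varphi\Big(\frac{y-y_1}{\sqrt\lambda}\Big)\,d\mu(y)\longrightarrow\rho_j(y_1)\int_{T_{y_1}M_j}\varphi\,d\mathcal H^{k_j},\tag{5.13}$$

where the growth bound controls the tails.

The first sample contributes $\varphi(0)/N$ to the empirical integral in (5.12). By (5.13), the contribution of the other samples has mean absolute value $O(\lambda^{k_j/2})$ and variance $O(\lambda^{k_j/2}/N)$. In the sparse case, the first sample dominates. In the dense case, it is negligible, and (5.13) and Chebyshev's inequality give the limit. This proves (5.12). The same argument applies with $\nu_j^N$ in place of $\nu^N$.

**Step 2** (Local limit of the minimizer). Fix $t>0$, and let $Z_t\sim G_t$ be independent of the samples. Apply (5.12) to translates of $G_t$ and of its first two derivatives. Since $G_t*\sigma_Y(z)$ is proportional to $e^{-|\Pi_Yz|^2/4t}$, we obtain

$$s(Y+Z_t,t)+\frac{\Pi_YZ_t}{2t}\to0,\qquad\operatorname{div}s(Y+Z_t,t)+\frac{n_Y}{2t}\to0\tag{5.14}$$

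in probability. By exchangeability, expected integrals against $u(t)$ equal expectations at $Y+Z_t$. The fourth-moment bounds in (5.1) therefore upgrade (5.14) to convergence in mean square.

Let $\Omega_j$ be the open $r_0/\sqrt\lambda$-neighborhood of $S_j$. Choose $0\le\zeta_j\le1$, vanishing outside $\Omega_j$ and equal to one within distance $r_0/(2\sqrt\lambda)$ of $S_j$, with gradient $O(\sqrt\lambda)$. Apply (5.9) with $\zeta=\zeta_j$ and with $n$ equal to the value of $n_y$ on $S_j$. By (5.14), $\mathbb E\eta^2\to0$.

Define $\ell_y(z,t)=-\Pi_yz/(2t+n_y)$, whose divergence is $q_{n_y}$. Combining (5.9) and (5.14), we find that, for every fixed $K$,

$$\mathbb E\Big[\mathbf 1_{\{|Z_t|\le K\}}\big(|b(Y+Z_t,t)-\ell_Y(Z_t,t)|+|\operatorname{div}b(Y+Z_t,t)-q_{n_Y}|\big)\Big]\to0.\tag{5.15}$$

By (5.1) and (5.9), these expectations are bounded uniformly for large $N$ and for $t$ in compact subsets of $(0,\infty)$.

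**Step 3** (Evolution down to a small positive time). Fix $0<\delta<1<L$ and $K\ge1$. For $0\le t\le L$, let $\phi_y(\cdot,t)$ be the centered Gaussian density with covariance

$$(2t+n_y)\Pi_y+\big(2L+2\epsilon(L-t)\big)(I-\Pi_y).$$

It solves (2.4) with $\ell_y$ in place of $s_\lambda$. Indeed, its normal factor is a heat kernel with score $\ell_y$, and its tangential factor solves $\partial_t\phi+\epsilon\Delta\phi=0$. For fixed $L$, the covariances lie in a compact set of positive definite matrices. Also, $\|\phi_y(L)-G_L\|_{L^1}\le C_d/L$.

Let $0\le\chi\le1$ be smooth, supported in $B_1$ and equal to one on $B_{1/2}$. Define

$$\psi_y(z,t)=\chi(z/K)\phi_y(z,t),\qquad\bar v(x,t)=\int\psi_y(x-y,t)\,d\nu^N(y).$$

As $K\to\infty$, both $\psi_y-\phi_y$ and the residual of $\psi_y$ for the field $\ell_y$ tend to zero in $L^1$, uniformly in $y$ and $t\in(0,L]$.

Replacing $\ell_y$ by $b(y+\cdot)$ adds the residual $(1+\epsilon)\operatorname{div}\big((\ell_y-b(y+\cdot))\psi_y\big)$. For $t\in[\delta,L]$,

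$$\psi_y+|\nabla\psi_y|\le C_{K,L,\delta}\,G_t\mathbf 1_{B_K}.$$

By (5.15), the contribution of this residual to (5.11) tends to zero in expectation. Using (3.3) at time $L$ and (5.11) on $[\delta,L]$, we conclude that

$$\limsup_{N\to\infty}\mathbb E\|v(\delta)-\bar v(\delta)\|_{L^1}\le\frac{C_{d,\epsilon}}{\sqrt L}+\omega_L(K).\tag{5.16}$$

Here $\omega_L(K)\to0$ as $K\to\infty$, and $\omega_L$ does not depend on $\delta$. We also have $\|\bar v(\delta)-\bar v(0)\|_{L^1}\le C_L\delta$.

**Step 4** (The final time layer). As $t\to0$, the empirical score resolves individual samples, and Step 2 is no longer uniform in time. We show that the penalized flow changes the density very little during this period.

Fix a component $j$. Put $m=1/N$ if it is sparse, and $m=\lambda^{k_j/2}$ if it is dense. For $A>1$, call a sample $y\in S_j$ *regular* if

$$\nu^N(\overline B(y,1))\ge m/A,\qquad\nu^N(\overline B(y,2K))\le Am.$$

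By (5.12), the expected mass of the irregular samples tends to zero when first $N\to\infty$ and then $A\to\infty$. Set

$$f(x)=\int_{\{y\text{ regular}\}}\psi_y(x-y,0)\,d\nu_j^N(y).$$

For the rest of this step, constants may depend on $A,K,L,\mu,d,\epsilon$, but not on $N$, $\delta$ or the samples.

All samples contributing at a given point lie within $2K$ of one regular sample. Hence

$$f+|\nabla f|\le Cm,\qquad\int f\le1.$$

Every neighborhood of $\operatorname{supp}\nu_j^N$ of fixed radius has volume at most $C/m$. In the sparse case, it is a union of at most $N$ balls. In the dense case, $S_j$ can be covered by $C\lambda^{-k_j/2}$ unit balls. In particular, $|\operatorname{supp}f|\le C/m$.

We apply Lemma 5.2 for $t\le1$, with penalty weight $1$, radius $r=K+2$, mass $m/A$ and domain $\Omega_j$. To check its hypothesis, note that Lemma 5.1 gives

$$hu\le C(\lambda t)^{-d}\,t^{-d/2}e^{-r_0^2/(4\lambda t)}\qquad\text{on }\partial\Omega_j.$$

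For large $N$, we have $m\ge\lambda^{d/2}$. Thus, on $\partial\Omega_j$,

$$\frac{hu}a\le C(\lambda t)^{-3d/2}e^{-r_0^2/(8\lambda t)}<1$$

for all $t\le1$, once $N$ is large enough. The set $E$ of the lemma contains the $(K+1)$-neighborhood of the regular samples, and

$$\int_E|b(x,t)|\,dx\le\frac C{m\sqrt t}.\tag{5.17}$$

Start the process at time $\delta$ from $x\in\operatorname{supp}f$. Since $B(x,1)\subset E$, stopping at the first exit from this ball gives

$$\min(1,|X_0^x-x|)\le(1+\epsilon)\int_0^\delta|b(X_t^x,t)|\,\mathbf 1_E(X_t^x)\,dt+\sqrt{2\epsilon}\sup_{\tau\le\delta}|W_\tau|.$$

Average over the noise and integrate against $f(x)\,dx$. By (3.2), $\mathcal S_{t,\delta}f\le Cm$, so (5.17) bounds the result by $C\sqrt\delta$. Write $g=\mathcal S_{0,\delta}f$. The bounds on $f$ and $\nabla f$ imply

$$\Big|\int(g-f)f\,dx\Big|\le Cm\sqrt\delta.$$

The shifted Li–Yau inequality turns this weak estimate into a strong one. By (3.2), $\|g\|_{L^2}^2\le(1+C\delta)\|f\|_{L^2}^2$, and $\|f\|_{L^2}^2\le Cm$. Therefore

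$$\|g-f\|_{L^2}^2=\|g\|_{L^2}^2-\|f\|_{L^2}^2-2\int(g-f)f\,dx\le Cm\sqrt\delta.$$

Since $f$ and $g$ are nonnegative and have the same mass,

$$\|g-f\|_{L^1}=2\int(f-g)_+\le2|\operatorname{supp}f|^{1/2}\|g-f\|_{L^2}\le C\delta^{1/4}.$$

Sum over $j$, and use (5.16) and $L^1$ contraction. Letting $N\to\infty$, $\delta\to0$, $A\to\infty$ and $K\to\infty$, in this order, gives

$$\limsup_{N\to\infty}\mathbb E\Big\|v(0)-\sum_jF_j\Big\|_{L^1}\le\frac{C_{d,\epsilon}}{\sqrt L},\qquad F_j(x)=\int\phi_y(x-y,0)\,d\nu_j^N(y).\tag{5.18}$$

**Step 5** (Identification). For a sparse component, $F_j=G_{d/2}*\nu_j^N$ exactly.

For a dense component, put $n=d-k_j$ and $F_j'=G_{n/2}*\nu_j$. Given $Y$, let $Z\sim\phi_Y(\cdot,0)$ be independent of the other samples. Since $\mathbb E\int F_j=\int F_j'$, exchangeability gives

$$\mathbb E\|F_j-F_j'\|_{L^1}=2\,\mathbb E\Big[\mathbf 1_{\{Y\in S_j\}}\Big(1-\frac{F_j'(Y+Z)}{F_j(Y+Z)}\Big)_+\Big].\tag{5.19}$$

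The normal projection is uniformly continuous on $\operatorname{supp}\mu_j$. For fixed $z$, replacing $\phi_y$ by $\phi_Y$ in $F_j(Y+z)$ therefore changes the integrand by at most $o(1)e^{-c|y-Y|^2}$. By (5.12),

$$\frac{F_j(Y+z)}{m_Y}\longrightarrow\big(\phi_Y(\cdot,0)*\sigma_Y\big)(z)=(2\pi n)^{-n/2}e^{-|\Pi_Yz|^2/2n}$$

in probability. The last expression is read as $1$ if $n=0$.

If $n\ge1$, then $F_j'(Y+z)/m_Y$ has the same limit by (5.13). If $n=0$, then

$$\frac{F_j'(Y+Z)}{m_Y}=\frac{\rho_j(y_1+\sqrt\lambda Z)}{\rho_j(y_1)}\to1$$

in probability, because $y_1$ is a Lebesgue point. In either case, (5.19) tends to zero for fixed $L$. Let $L\to\infty$ in (5.18) and return to the original variables. ∎

### 5.4. Proofs of the technical lemmas

The time $t$ is fixed throughout this subsection.

*Proof of Lemma 5.1.* We use three standard results.

**(a)** If $V$ is smooth with bounded Hessian, then $\Delta+\nabla V\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ in $L^2(e^Vdx)$. Its semigroup $Q_\tau$ is that of the diffusion $dZ=\nabla V(Z)\,d\tau+\sqrt2\,dW$ [2, Chapters 1 and 3].

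**(b)** If, in addition, $\nabla^2V\preceq\Lambda I$ with $\Lambda\ge0$, and $0<\inf F\le\sup F<\infty$, then

$$|\nabla\log Q_\tau F|^2\le\Big(\frac1\tau+2\Lambda\Big)\log\frac{\sup F}{\inf F}.$$

This follows from the reverse local logarithmic Sobolev inequality [2, Theorem 5.5.2].

**(c)** Suppose that $H\ge0$ satisfies $\partial_\tau H\le\Delta H+\beta\cdot\nabla H+r^{-2}H$ on $B_r\times(-r^2,0]$, with $|\beta|\le1/r$. Then $H(0,0)$ is at most $C_d$ times the average of $H$ over this cylinder. This is the local maximum principle [12, Chapters VI and VII].

**Step 1** (Local mass). For the one-sided penalty, $h\le1$. We therefore consider the full penalty in Steps 1 and 2.

Put $\mathcal A=\Delta-s\cdot\nabla$. The function $w=hu$ satisfies $w-\lambda\mathcal Aw=u$, and both $w$ and $u$ belong to $L^2(dx/u)$. By (a), $w=(1-\lambda\mathcal A)^{-1}u$.

Let $Z^z$ be the diffusion generated by $\mathcal A$, started from $z$, with the same noise for all $z$. For a ball $B$ of radius $r\le R$, symmetry of the resolvent gives

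$$\int_Bh\,dx=\int(1-\lambda\mathcal A)^{-1}\mathbf 1_B\,dz=\int_0^\infty e^{-\tau}\,\mathbb E\big|\{z:Z^z_{\lambda\tau}\in B\}\big|\,d\tau.$$

By (2.1),

$$e^{-\tau/2t}Z_\tau^z=z-\frac1{2t}\int_0^\tau e^{-\sigma/2t}\bar y(Z_\sigma^z,t)\,d\sigma+\sqrt2\int_0^\tau e^{-\sigma/2t}\,dW_\sigma.$$

The middle term has norm at most $(1-e^{-\tau/2t})R$, and the last term does not depend on $z$. For each noise path, $\{z:Z_\tau^z\in B\}$ thus lies in a ball of radius $e^{-\tau/2t}r+(1-e^{-\tau/2t})R\le R$. Hence

$$\int_Bh\,dx\le|B_R|.\tag{5.20}$$

**Step 2** (Upper bound). Put $\mathcal L=\Delta+s\cdot\nabla$ and $c=\operatorname{div}s-(\operatorname{div}b)/h$. For either penalty, (2.1), (5.4), (5.5) and (5.7) give

$$\mathcal Lh+ch=0,\qquad-\frac d{2t}-\frac1\lambda\le c\le\frac{R^2}{4t^2}.\tag{5.21}$$

Fix $x_0$. The function $H(z,\tau)=h(z+e^{\tau/2t}x_0)$ satisfies

$$\partial_\tau H=\Delta H+\frac{\bar y-z}{2t}\cdot\nabla H+cH,$$

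with $\bar y$ and $c$ evaluated at $z+e^{\tau/2t}x_0$. Result (c) applies with $r=t/R\le R$. Together with (5.20), it gives $h(x_0)\le C_d(R/r)^d$, which is the first bound.

**Step 3** (Gradient bound). Consider either penalty. Let

$$\Lambda=\frac{R^2}{4t^2}+\frac d{2t}+\frac1\lambda,\qquad F=(2\Lambda-\mathcal L)h,\qquad Q_\tau=e^{\tau\mathcal L}.$$

Then $\nabla s\preceq\Lambda I$, and (5.21) gives $\Lambda h\le F\le3\Lambda h$ and $\mathcal Lh\le\Lambda h$. By (a),

$$h=\int_0^\infty e^{-2\Lambda\tau}Q_\tau F\,d\tau,\qquad Q_\tau F\le3\Lambda Q_\tau h\le3\Lambda e^{\Lambda\tau}h.$$

With $\omega=\log(3\sup h/\theta_d)$, result (b) yields

$$|\nabla h|\le3\Lambda\sqrt\omega\,h\int_0^\infty e^{-\Lambda\tau}\sqrt{\tau^{-1}+2\Lambda}\,d\tau\le C\sqrt{\Lambda\omega}\,h.$$

Finally, $\Lambda\le C/t^2$ and $\omega\le C\log(eR^2/t)$, with constants depending on $d,R,\lambda$. ∎

*Proof of Lemma 5.2.* On $E$, we have $u\ge m(4\pi t)^{-d/2}e^{-r^2/4t}$. Since $\theta_d\ge e^{-dr^2/2t}$ and $t\le r^2$, it follows that $\theta_du>a$ on $E$.

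The points at distance greater than $5\sqrt d\,r$ from $S$ carry $u$-mass at most $2^{d/2}e^{-25dr^2/8t}$. Hence the set $U=\Omega\cap\{u>a\}$ has volume at most

$$V:=\big|\{x\in\Omega:\operatorname{dist}(x,S)\le5\sqrt d\,r\}\big|+2^{d/2}r^d/m.$$

Let $w=hu$ and $O=\Omega\cap\{w>a\}$. By Lemma 5.1 and the boundary hypothesis, $O$ has compact closure in $\Omega$. Moreover,

$$E\subset O\cap U,\qquad O\cap\{h<1\}\subset U.$$

We have $b=\nabla w/u$, and (5.5) gives $\operatorname{div}b\ge(h-1)/\lambda$. For a nondecreasing Lipschitz function $\psi$ vanishing on $[0,a]$, integration by parts therefore yields

$$0\le\int_O\psi'(w)\frac{|\nabla w|^2}u\,dx\le\frac1\lambda\int_O(1-h)\psi(w)\,dx.\tag{5.22}$$

First let $\psi$ increase to $\mathbf 1_{(a,\infty)}$. We obtain $\int_O(h-1)_+\le\int_O(1-h)_+\le V$, and so $\int_Eh\le2V$.

Next take $\psi(w)=\log_+(w/a)$. By (5.22), Jensen's inequality and $\int u=1$,

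$$\int_E\frac{|b|^2}h\,dx\le\frac1\lambda\int_U\log\frac ua\,dx\le\frac V\lambda\log\Big(1+\frac1{aV}\Big)\le\frac{C_d\,r^2V}{\lambda t}.$$

Here we used that $V\log(1+1/(aV))$ increases with $V$, and that $aV\ge e^{-3dr^2/t}$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Lemma 5.3.*

**Step 1** (Proof of (5.8)). Put $\xi=b-s$. From $J_t(b)\le J_t(s)$ and (5.1), we get $\|\xi\|\le C_d\sqrt\lambda/t$.

Let $\varphi=P(\operatorname{div}s)$ and $g=P(\operatorname{div}b)-\varphi$. Then $\xi=\lambda\mathcal D(g+\varphi)$, and (5.1) gives $\|\mathcal D\varphi\|\le C_dt^{-3/2}$. Since $P$ is nondecreasing and $1$-Lipschitz, $g\operatorname{div}\xi\ge g^2$. By (5.2),

$$\|\xi\|^2+\lambda\|g\|^2\le\lambda\|\mathcal D\varphi\|\,\|\xi\|.$$

It follows that $\|g\|\le C_d\sqrt\lambda\,t^{-3/2}$.

In the first alternative of (5.5), $\operatorname{div}\xi\le g$, because $P(q)\le q$. In the second, $\operatorname{div}\xi=0$. Also, $\int\operatorname{div}(\xi u)\,dx=0$ by (5.2). Therefore

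$$\|\operatorname{div}(\xi u)\|_{L^1}=2\int(\operatorname{div}\xi+s\cdot\xi)_+\,u\,dx\le2\|g\|+2\|s\|\|\xi\|\le C_d\sqrt\lambda\,t^{-3/2}.$$

**Step 2** (Proof of (5.9)). Now put $g=h-\theta_n$ and $\xi_n=\mathcal Dg$. From $J_t(b)\le J_t(0)$, we get $\|b-s\|\le\|s\|$, and hence $\|\xi_n\|\le2\|s\|$.

Both alternatives of (5.5) imply $g(\operatorname{div}b-q_n)\ge g^2/\lambda$. Apply (5.2) with $f=\zeta^2g$ and use (5.6). This gives

$$\|\zeta\xi_n\|^2+\frac1\lambda\|\zeta g\|^2\le\eta\,\|\zeta g\|.$$

Thus $\|\zeta g\|\le\lambda\eta$ and $\|\zeta\xi_n\|\le\sqrt\lambda\,\eta$.

In the first alternative of (5.5), $|\operatorname{div}b-q_n|=|g|/\lambda$. In the second, $0\le\operatorname{div}b-q_n\le\operatorname{div}s+n/(2t)$. These two bounds give the remaining inequality. ∎

## 6. Conclusions and perspectives

### 6.1. Conclusions

Exact minimization with a mean-square divergence penalty shifts time in the Li–Yau inequality by $\lambda d/2$. For compactly supported data and an absolutely continuous prior, the model is consequently well posed at $t=0$ and generates a density. Under the hypotheses of Theorem 3.6, it blurs the training points of sparse components. On dense components, it recovers the heat flow of the true law at a time determined by the codimension.

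### 6.2. Perspectives

- *The critical regime.* Theorem 3.6 does not cover the case where $N\lambda^{k/2}$ tends to a positive constant. The local limit of the data is then a Poisson process, and the equation for $h$ has random coefficients.
- *Rates.* The theorem is qualitative and keeps $d$ fixed. An expansion under smoothness assumptions might distinguish the two penalties at the next order.
- *Approximate minimizers.* Our proofs use the exact optimality system. It remains to determine which network classes and optimization tolerances preserve a useful form of (3.1).

## References

[1] A. Alieva, G. Iyer, A. Novikov, and L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. *arXiv:2611.18738*, 2026.

[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] R. Baptista, A. Dasgupta, N. B. Kovachki, A. Oberai, and A. M. Stuart. Memorization and regularization in generative diffusion models. *arXiv:2501.15785*, 2025.

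[4] T. Bonis, T. M. Pham Ngoc, and V. C. Tran. Optimal score function estimation via derivatives constraints. *arXiv:2606.19084*, 2026.

[5] L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, 11:896–904, 1983.

[6] R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*, 1:113–126, 1993.

[7] H. Kamkari, B. L. Ross, R. Hosseinzadeh, J. C. Cresswell, and G. Loaiza-Ganem. A geometric view of data complexity: efficient local intrinsic dimension estimation with diffusion models. *Advances in Neural Information Processing Systems*, 37, 2024.

[8] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[9] D. P. Kingma and Y. LeCun. Regularized estimation of image statistics by score matching. *Advances in Neural Information Processing Systems*, 23, 2010.

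[10] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 156:153–201, 1986.

[11] S. Li, S. Chen, and Q. Li. A good score does not lead to a good generative model. *arXiv:2401.04856*, 2024.

[12] G. M. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.

[13] K. Liu and E. Zuazua. A PDE perspective on generative diffusion models. Preprint.

[14] O. Niemann, G. Martínez Muñoz, and A. Suárez Gonzalez. An analysis of regularization and Fokker–Planck residuals in diffusion models for image generation. *arXiv:2604.15171*, 2026.

[15] J. Pidstrigach. Score-based generative models detect manifolds. *Advances in Neural Information Processing Systems*, 35, 2022.

[16] C. Scarvelis, H. Sáez de Ocáriz Borde, and J. Solomon. Closed-form diffusion models. *arXiv:2310.12395*, 2023.

[17] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *International Conference on Learning Representations*, 2021.

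[18] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23:1661–1674, 2011.

[19] X. Zhou, J. Zhang, and S. J. Wright. Smoothing the score function to enhance generalization in diffusion models. *arXiv:2601.19285*, 2026.
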